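# A short proof of the singular monotone Newton theorem for order-convex matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the singular monotone Newton theorem of Seo and Seo for a matrix equation $F(X)=0$. It uses only the mean value theorem and an elementary comparison of ratios, and it needs fewer hypotheses. Let $F$ be Fréchet differentiable on an order interval $[X_0,Y]$ with $X_0<Y$ and $F(X_0)>0\ge F(Y)$. Suppose that the Jacobian at $X_0$ is nonnegative off the diagonal, and that its increment between any two strictly ordered points is nonnegative with no zero row. Then the Newton sequence from $X_0$ is well defined and increases to the least solution in the interval, where the Jacobian may be singular. The original $M$-matrix hypothesis at $Y$ is not needed, and neither is irreducibility beyond the absence of zero rows. Under the same assumptions, the relaxed Newton method also converges to a solution.

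**Keywords** Order-convex function · Nonlinear matrix equation · Newton method · Relaxed Newton method · $Z$-matrix

**Mathematics Subject Classification** 65H10

## 1 Introduction

We begin with notation. Inequalities between matrices are entrywise, so $A<B$ means that every entry of $B-A$ is positive. We write $[A,B]=\{X: A\le X\le B\}$. A *$Z$-matrix* is a real square matrix with no positive entry off its diagonal. An *$M$-matrix* has the form $rI-P$, where $P\ge0$ and $r$ is at least the spectral radius of $P$.

Stacking columns identifies $\mathbb R^{m\times n}$ with $\mathbb R^N$, $N=mn$, and preserves the order. We make this identification throughout. A function $F$ with values in $\mathbb R^{m\times n}$ then has components $F_1,\dots,F_N$, and its derivative at $X$ is an $N\times N$ matrix $\mathcal F'[X]$. With

$$M(X)=-\mathcal F'[X],$$

the Newton iteration for $F(X)=0$ reads

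$$X_{k+1}=X_k+H_k,\qquad M(X_k)H_k=F(X_k),\qquad k=0,1,2,\dots. \tag{1.1}$$

Order-convex equations include the nonsymmetric Riccati equations of transport theory and the extinction equations of branching processes. The classical monotone Newton theorem (Vandergraft 1967; Ortega and Rheinboldt 2000, Sect. 13.3) assumes an invertible derivative on a whole order interval. This fails in the critical cases of these applications, where the derivative at the solution is singular. The main theorem of Seo and Seo (2020) allows such a singularity.

**Theorem 1.1** (Seo and Seo 2020, Theorem 3.8) *Let $\mathfrak D\subset\mathbb R^{m\times n}$ be open, let $X_0<Y$ with $[X_0,Y]\subset\mathfrak D$, and let $F:\mathfrak D\to\mathbb R^{m\times n}$ be Fréchet differentiable on $[X_0,Y]$. Assume that*

1. *$F(X_0)>0\ge F(Y)$;*
2. *$M(X_0)$ is a $Z$-matrix;*
3. *$M(A)-M(B)$ is nonnegative and irreducible whenever $A<B$ in $[X_0,Y]$;*
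4. *$M(Y)$ is an $M$-matrix, possibly singular.*

*Then the sequence (1.1) is monotone increasing and converges to some $S\in[X_0,Y]$.*

Here a $1\times1$ matrix counts as irreducible only if it is nonzero. The original proof uses this convention, and without it $F(x)=1-x$ on $[0,1]$ would contradict strict increase.

Seo and Seo obtain the invertibility of $M(X_k)$ by comparing it with $M(Y)$. Their argument uses a characterization of strict order convexity, a strict inequality between spectral radii derived from the Perron–Frobenius theorem, and positivity properties of inverses of $M$-matrices. The short induction of Poloni (2013, Theorem 13 of the arXiv version) for quadratic vector equations also rests on a prior spectral analysis, there of the derivative at the minimal solution. Esparza et al. (2010) treat positive polynomial systems.

The closest precedent for our argument is the work of Guo and Laub (2000) and Guo (2001) on Riccati equations. They recognize the derivative as a nonsingular $M$-matrix, up to sign, by applying it to the gap between an upper bound and the current iterate. We borrow this choice of test vector. Damm and Hinrichsen (2003) give a related convergence theory for concave operators in ordered Banach spaces. The tangent inequality and the monotone induction come from the classical theorem. Lemma 3.1 below is the familiar discrete maximum principle, a quantitative form of the positive-vector criterion for $M$-matrices (see Berman and Plemmons 1994, Chap. 6).

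Our contribution is to reduce Theorem 1.1, in its full generality, to the inequality

$$0<F(X)<M(X)(Y-X)$$

at each iterate $X$. A single comparison of ratios then shows that the Newton step exists, is positive, and stops short of $Y$. The proof involves no eigenvalues and quotes nothing from the theory of nonnegative matrices or $M$-matrices. It never uses assumption 4, and it uses irreducibility only to exclude zero rows.

Section 2 contains the tangent inequality, and Sect. 3 completes the proof. Section 4, which is not needed for Theorem 1.1, applies the argument to the relaxed Newton method and gives examples.

## 2 A tangent inequality for order-convex functions

Let $\mathfrak D$ be open, let $X_0<Y$ with $[X_0,Y]\subset\mathfrak D$, and let $F:\mathfrak D\to\mathbb R^{m\times n}$ be Fréchet differentiable on $[X_0,Y]$. We replace assumption 3 by the following condition.

**(C)** If $A<B$ in $[X_0,Y]$, then $M(A)-M(B)$ is nonnegative and has no zero row.

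An irreducible matrix has no zero row, so assumption 3 implies (C).

**Lemma 2.1** *If (C) holds and $A<B$ in $[X_0,Y]$, then*

$$F(B)>F(A)-M(A)(B-A). \tag{2.1}$$

*Proof* Fix $j$. The mean value theorem gives a point $C$ in the open segment from $A$ to $B$ such that

$$F_j(B)-F_j(A)=-[M(C)(B-A)]_j .$$

Since $A<C$ and $B-A>0$, condition (C) shows that the right side exceeds $-[M(A)(B-A)]_j$. □

## 3 The Newton method in the singular case

The next lemma is all the linear algebra we need.

**Lemma 3.1** *Let $M$ be a $Z$-matrix, and let $v>0$ satisfy $Mv>0$. Then, for every vector $u$ and every index $j$,*

$$\min_i\frac{(Mu)_i}{(Mv)_i}\ \le\ \frac{u_j}{v_j}\ \le\ \max_i\frac{(Mu)_i}{(Mv)_i}. \tag{3.1}$$

*In particular, $Mu=0$ forces $u=0$, so $M$ is nonsingular.*

*Proof* Let $t=u_i/v_i$ be the smallest of the ratios $u_j/v_j$. The vector $u-tv$ is nonnegative and its $i$th entry is zero, so $[M(u-tv)]_i\le0$ because $M$ is a $Z$-matrix. Hence $(Mu)_i/(Mv)_i\le t$, which proves the left inequality. Replacing $u$ by $-u$ proves the right one. □

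We now prove a stronger form of Theorem 1.1.

**Theorem 3.2** *Let $F$, $X_0$ and $Y$ be as in Sect. 2. Assume that $F(X_0)>0\ge F(Y)$, that $M(X_0)$ is a $Z$-matrix, and that (C) holds. Then the sequence (1.1) is well defined, satisfies*

$$X_0<X_1<X_2<\cdots<Y,$$

*and converges to some $S\in[X_0,Y]$ with $F(S)=0$.*

*Proof* Suppose that $X_0<\dots<X_k<Y$ and $F(X_k)>0$, as is the case for $k=0$. Then $M(X_k)\le M(X_0)$ by (C), so $M(X_k)$ is a $Z$-matrix. Put $v=Y-X_k>0$. Lemma 2.1 and $F(Y)\le0$ give

$$0<F(X_k)<M(X_k)v. \tag{3.2}$$

By Lemma 3.1, $M(X_k)$ is nonsingular, so $H_k$ is defined. For $u=H_k$, both outer terms of (3.1) lie in $(0,1)$ by (3.2). Thus $0<H_k<v$, that is, $X_k<X_{k+1}<Y$. Lemma 2.1 now gives

$$F(X_{k+1})>F(X_k)-M(X_k)H_k=0,$$

which completes the induction.

The sequence is increasing and bounded, so it has a limit $S\in[X_0,Y]$, and $H_k\to0$. Finally,

$$0\le F(X_k)=M(X_k)H_k\le M(X_0)H_k\to0, \tag{3.3}$$

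and $F(S)=0$ by continuity of $F$. □

Since assumption 3 implies (C), this proves Theorem 1.1. The same two lemmas also identify the limit.

**Corollary 3.3** *Under the assumptions of Theorem 3.2, $S\le W$ for every $W\in[X_0,Y]$ with $F(W)\le0$. In particular, $S$ is the least solution of $F(X)=0$ in $[X_0,Y]$.*

*Proof* Suppose that $X_k\le W$, as holds for $k=0$. Apply (2.1) to $X_k<(1-\varepsilon)W+\varepsilon Y$ and let $\varepsilon\downarrow0$. This gives

$$M(X_k)(W-X_{k+1})=M(X_k)(W-X_k)-F(X_k)\ge-F(W)\ge0.$$

Lemma 3.1 with $v=Y-X_k$ yields $X_{k+1}\le W$. The claim follows by induction and passage to the limit. □

## 4 The relaxed Newton method

The relaxed method (Seo and Kim 2014; Seo and Seo 2020, Sect. 4) lengthens each Newton step. For $X$ with $F(X)\ge0$ and $F(X)\ne0$, put

$$H=M(X)^{-1}F(X),\qquad Z=X+H,\qquad \mu=\min_{j:\,F_j(X)>0}\frac{F_j(Z)}{F_j(X)}.$$

The next iterate is

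$$X^+=X+(1+\mu)H=Z+\mu H. \tag{4.1}$$

If $F(X)=0$, we set $H=0$ and $X^+=X$.

Part (a) below contains Theorem 4.2 of Seo and Seo (2020), which assumes nonsingularity on the whole interval. Part (b) covers the singular case. One computation, a shortened form of theirs, serves for both.

**Theorem 4.1** *Assume one of the following.*

(a) *$X_0\le Y$, the function $F$ is continuous and Gâteaux differentiable on $[X_0,Y]$, and $F(X_0)\ge0\ge F(Y)$. Moreover, $M(A)\ge M(B)$ whenever $A\le B$ in $[X_0,Y]$, and $M(X)$ has a nonnegative inverse for every $X\in[X_0,Y]$.*

(b) *The assumptions of Theorem 3.2 hold.*

*Then the iteration $X_{k+1}=X_k^+$ is well defined and nondecreasing, and it converges to a solution of $F(X)=0$ in $[X_0,Y]$. In case (b), $X_k<X_{k+1}<Y$ for all $k$.*

*Proof* In case (a), the proof of Lemma 2.1 gives (2.1) with $\ge$ for all $A\le B$ in $[X_0,Y]$. Let $X\in[X_0,Y]$ with $F(X)\ge0$ and $F(X)\neq0$. Then $H\ge0$ and $M(X)(Y-Z)\ge-F(Y)\ge0$. Hence $X\le Z\le Y$, and $F(Z)\ge F(X)-M(X)H=0$.

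It follows that $\mu\ge0$ and, by the definition of $\mu$, that $F(Z)-\mu F(X)\ge0$. Since $M(X)\ge M(Z)$,

$$M(X)(Y-X^+)\ \ge\ M(Z)(Y-Z)-\mu F(X)\ \ge\ F(Z)-\mu F(X)\ \ge\ 0. \tag{4.2}$$

Thus $Z\le X^+\le Y$, and so

$$F(X^+)\ \ge\ F(Z)-\mu M(Z)H\ \ge\ F(Z)-\mu F(X)\ \ge\ 0. \tag{4.3}$$

This is the induction step in case (a).

In case (b), let $X=X_0$ or $X>X_0$, with $X<Y$ and $F(X)>0$. The induction step in the proof of Theorem 3.2 gives $X<Z<Y$ and $F(Z)>0$, so $\mu>0$. Then (4.2) holds, and its second inequality is strict by Lemma 2.1. Lemma 3.1 with $v=Y-X$ gives $X^+<Y$. As $Z<X^+$, (4.3) holds with its first inequality strict. Hence $X<X^+<Y$ and $F(X^+)>0$.

In both cases the sequence is nondecreasing and bounded, so it converges. Its Newton corrections satisfy $0\le H_k\le X_{k+1}-X_k\to0$. Therefore (3.3) applies, and the limit is a solution. □

### 4.1 Examples

The following examples satisfy the assumptions of Theorem 3.2 but not those of Theorem 1.1.

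**Example 4.2** Let $X_0=(0,0)^T$, $Y=(1,1)^T$, and

$$F(p,q)=\begin{bmatrix}p^2-3p+q+1\\ q^2-3q+p+1\end{bmatrix},\qquad M(p,q)=\begin{bmatrix}3-2p&-1\\-1&3-2q\end{bmatrix}.$$

For $A<B$, the matrix $M(A)-M(B)=2\operatorname{diag}(B-A)$ is reducible but has no zero row. The derivative at the solution $Y$ is singular. At $X=(1-e)Y$ with $0<e\le1$, we have $F(X)=e^2Y$, $H=(e/2)Y$ and $\mu=1/4$. The pure and relaxed iterates are therefore $(1-2^{-k})Y$ and $(1-(3/8)^k)Y$, respectively.

**Example 4.3** Let $F(x)=(x-1)(x-2)$, $X_0=0$ and $Y=2$. Then $M(Y)=-1$ is not an $M$-matrix. By Theorem 3.2 and Corollary 3.3, the Newton sequence nevertheless increases to the smaller root, $1$.

## 5 Conclusion

The singular monotone Newton theorem follows from the tangent inequality (2.1) and the comparison (3.1). At every iterate, the gap to the upper bound certifies that the derivative is invertible and also bounds the next step. As a result, the $M$-matrix assumption at the upper bound can be removed, and irreducibility can be weakened to the absence of zero rows. Under these weaker assumptions, the Newton sequence converges to the least solution in the interval, and the relaxed sequence converges to a solution in the interval.
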